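# A Short Proof of Ivanov's Theorem on Weakly Convex Sets in a Banach Space

Claude

*Autonomous unpublished manuscript*

Let $M$ be a boundedly uniformly convex parabolic quasiball in a Banach space, and let $A$ be a closed set with nonempty $M$-tube. G. E. Ivanov proved that three properties are equivalent: weak convexity of $A$ with respect to $M$, well posedness of the best approximation problem throughout the tube, and single-valuedness together with continuity of the $M$-projection on the tube. When the Minkowski functional of $M$ is Fréchet differentiable away from the origin, he added characterizations through the $M$-distance function. We give a short proof of the whole theorem under the same hypotheses. It rests on one estimate for near equality in the triangle inequality, and the only result it quotes is Ekeland's variational principle. Reflexivity, the weak topology and generic well posedness theorems are not used.

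*Keywords:* Weak convexity, quasiball, metric projection, well posedness, variational principle

*2020 Mathematics Subject Classification:* 41A50, 41A65, 52A21

## 1. Introduction

Throughout, $E$ is a real Banach space and $\langle p,x\rangle$ is the pairing of $p\in E^*$ with $x\in E$. The symbols $\operatorname{int}A$ and $\partial A$ stand for the interior and the boundary of $A\subset E$. We write $\mathfrak B_R(c)=\{x\in E\mid \|x-c\|\le R\}$ and $\mathfrak B_R=\mathfrak B_R(0)$.

Federer [8] studied the sets in $\mathbb R^n$ for which every point of a surrounding tube has a unique nearest point. Clarke, Stern and Wolenski [4] and Poliquin, Rockafellar and Thibault [15] developed the Hilbert space theory. There, continuity of the projection on a tube, smoothness of the distance function and uniform prox-regularity describe one class of sets. Bernard, Thibault and Zlateva [2] and Balashov and Ivanov [1] obtained results of this kind in Banach spaces under uniform convexity and smoothness assumptions.

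Ivanov [12, Theorem 2.5] replaced the ball by a quasiball $M$, which need be neither symmetric nor bounded. This allows $M$ to be an epigraph and leads to applications to infimal convolution; see also Ivanov and Lopushanski [13]. His theorem, which concerns boundedly uniformly convex parabolic quasiballs, is Theorem 2.3 below.

The proof in [12] is the only one known to us in this generality. It consists of nineteen lemmas and several imported results. The space is first renormed, and a theorem of Fan and Glicksberg [7] shows that it is reflexive. This gives access to a generic well posedness theorem from [11], of the type due to Lau [14]. That theorem is then applied to the set $A$ with the quasiball $M$, and also to a superlevel set of the distance function with the quasiball $-M$.

Our proof needs none of these steps. Uniform convexity enters only through Lemma 3.1, and parabolicity only through Lemma 3.2. The nearest points that we need come from a short explicit iteration. Continuity of the projection yields weak convexity by a minimization on one small ball, for which we use the following principle [6, Theorem 1.1].

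**Proposition 1.1 (Ekeland).** *Let $B\subset E$ be closed, let $f:B\to\mathbb R$ be continuous and bounded below, and let $x\in B$, $\sigma>0$. Then there is $y\in B$ such that $f(y)\le f(x)$ and $f(y')\ge f(y)-\sigma\|y'-y\|$ for all $y'\in B$.*

For norms, the underlying ideas are classical.

- Moving a point slightly toward an almost nearest point, as in Lemma 4.1, goes back to Stechkin [16] and Edelstein [5].
- Lemma 5.1, and the plan of passing from it to the prolongation of normal segments, come from Vlasov's work on suns [18]. Fletcher and Moors [10] give an account of his method based on Ekeland's principle. Tsar'kov [17] treats related density and solarity questions for asymmetric norms.
- Lemma 6.2 follows Fitzpatrick [9] and Borwein and Fitzpatrick [3].

We also keep several elementary ideas from Ivanov's work. Lemma 3.2 plays the role of [11, Lemma 5.1], the comparison in Lemma 4.2 merges those of [12, Lemmas 5.3 and 5.5], and Lemma 6.1 uses the two-sided estimate of [12, Lemma 7.1]. All of these are proved here. Our contribution is to combine these ideas into a direct proof that remains valid when the Minkowski functional does not control the norm and may vanish on nonzero vectors.

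Section 2 contains the definitions and the theorem, and Section 3 the two basic estimates. Sections 4 and 5 connect weak convexity with the behavior of the projection. Section 6 deals with derivatives of the distance function. The implications are assembled in Section 7.

## 2. Weakly convex sets and the main theorem

We use the terminology of [12]. A *quasiball* is a closed convex set $M\ne E$ with $0\in\operatorname{int}M$. Its *Minkowski functional*

$$\mu(x)=\inf\{t>0\mid x\in tM\}$$

is nonnegative and sublinear. We have $M=\{\mu\le1\}$, $\operatorname{int}M=\{\mu<1\}$ and $\partial M=\{\mu=1\}$. We fix $L>0$ such that $\mu(x)\le L\|x\|$ for all $x\in E$. The quasiball $M$ is

- *boundedly uniformly convex* if $\|z_k-w_k\|\to0$ whenever $\{z_k\},\{w_k\}\subset M$ are bounded and the norm distance from $(z_k+w_k)/2$ to $\partial M$ tends to $0$;
- *parabolic* if $M\setminus(2M-b)$ is bounded for each $b\in E$.

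Let $A\subset E$ be nonempty and closed. The best approximation problem at $x\in E$ is

$$\min_{a\in A}\mu(x-a).\tag{1}$$

Its value and its solution set,

$$d(x)=\inf_{a\in A}\mu(x-a),\qquad P(x)=\{a\in A\mid \mu(x-a)=d(x)\},$$

are the *$M$-distance* and the *$M$-projection*. In [12] they are written $\varrho_M(x,A)$ and $P_M(x,A)$.

A sequence $\{a_k\}\subset A$ is *minimizing* if $\mu(x-a_k)\to d(x)$. Problem (1) is *well posed* if it has a unique solution and all minimizing sequences converge to it. It suffices to check that all minimizing sequences converge: the limits then belong to $P(x)$, and interlacing two sequences shows that the limits coincide.

We put

$$U=\{x\in E\mid 0<d(x)<1\},\qquad S=\Big\{x\in E\ \Big|\ 0<d(x)<\sup_E d\Big\}.$$

The set $U$ is the *$M$-tube* around $A$.

**Remark 2.1.** Subadditivity of $\mu$ gives

$$d(y)\le d(x)+\mu(y-x),\quad\forall x,y\in E.\tag{2}$$

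Hence $d$ is $L$-Lipschitz, and $U$ and $S$ are open. Since $A+\operatorname{int}M=\{d<1\}$, the condition $A+\operatorname{int}M\neq E$ implies $U\subset S$.

A vector $z\in\partial M$ is a *unit $M$-normal* at $a\in A$ if $a\in P(a+tz)$ for some $t>0$. The set $A$ is *weakly convex* with respect to (w.r.t.) $M$ if $a\in P(a+z)$ for each $a\in A$ and each unit $M$-normal $z$ at $a$.

**Remark 2.2.** For $a\in A$, $z\in\partial M$ and $t>0$, the inclusion $a\in P(a+tz)$ says that $d(a+tz)=t$. By (2), it implies $d(a+sz)=s$ for all $s\in[0,t]$. If $A$ is weakly convex, the definition therefore gives

$$d\Big(a+\frac{x-a}{d(x)}\Big)=1\quad\text{whenever } d(x)>0 \text{ and } a\in P(x).\tag{3}$$

**Theorem 2.3 (Ivanov).** *Let $M$ be a boundedly uniformly convex parabolic quasiball in a Banach space $E$, and let $A\subset E$ be a closed set with $U\neq\emptyset$. The following are equivalent:*

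(*i*) *$A$ is weakly convex w.r.t. $M$;*

(*ii*) *problem (1) is well posed at every $x\in U$;*

(*iii*) *$P$ is single-valued and continuous on $U$.*

*When $\mu$ is Fréchet differentiable on $E\setminus\{0\}$, the list of equivalent conditions extends by*

(*iv*) *$A+\operatorname{int}M\ne E$ and $d$ is Fréchet differentiable on $U$;*

(*v*) *$A+\operatorname{int}M\ne E$ and $\partial_Fd(x)\neq\emptyset$ for every $x\in U$.*

*When $\mu$ is continuously differentiable on $E\setminus\{0\}$, it extends further by*

(*vi*) *$A+\operatorname{int}M\ne E$ and $d$ is continuously differentiable on $U$.*

Here the *Fréchet subdifferential* $\partial_Fd(x)$ consists of all $p\in E^*$ such that $d(x+h)\ge d(x)+\langle p,h\rangle-o(\|h\|)$ as $h\to0$.

In Sections 3–6, $M$ is a boundedly uniformly convex quasiball and $A$ is a nonempty closed set. Parabolicity is assumed only where stated.

## 3. Two estimates for quasiballs

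The first estimate says that two vectors which almost give equality in the triangle inequality have almost the same direction.

**Lemma 3.1.** *For each $R>0$ there is a nondecreasing function $\omega_R:[0,\infty)\to[0,\infty)$ with $\lim_{\eta\to+0}\omega_R(\eta)=0$ and the following property. If $z,w\in M\cap\mathfrak B_R$, $s,t\ge c>0$ and $\varepsilon\ge0$, then*

$$\mu(sz+tw)\ge s+t-\varepsilon\quad\Longrightarrow\quad\|z-w\|\le\omega_R(\varepsilon/c).$$

**Proof.** With the convention $\sup\emptyset=0$, put

$$\omega_R(\eta)=\sup\{\|z-w\|\mid z,w\in M\cap\mathfrak B_R,\ \mu(z+w)\ge2-\eta\}.$$

Suppose that $z_k,w_k\in M\cap\mathfrak B_R$ and $\mu(z_k+w_k)\to2$. The distance from $m_k=(z_k+w_k)/2$ to the point $m_k/\mu(m_k)\in\partial M$ then tends to $0$, so $\|z_k-w_k\|\to0$. Thus $\omega_R(\eta)\to0$ as $\eta\to+0$. The implication follows from

$$s+t-\varepsilon\le\mu(sz+tw)\le c\,\mu(z+w)+(s-c)+(t-c),$$

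which gives $\mu(z+w)\ge2-\varepsilon/c$. $\square$

The second estimate supplies the bound $R$.

**Lemma 3.2.** *Let $M$ be parabolic and $x\in S$. There are $\delta>0$ and $R\ge1$ such that, for all $y\in\mathfrak B_\delta(x)$ and $a\in A$ with $\mu(y-a)\le d(y)+\delta$,*

$$\mu(y-a)\ge\delta\qquad\text{and}\qquad\frac{\|y-a\|}{\mu(y-a)}\le R.$$

*The same $R$ serves for every smaller $\delta>0$.*

**Proof.** Choose $b\in E$ with $d(x+b)>d(x)$. Take $\delta>0$ so small that

$$d(x)-L\delta\ge\delta,\qquad r:=d(x)+(2L+1)\delta<d(x+b),$$

and take $n\in\mathbb N$ with $n(d(x+b)-r)>r$.

Let $y$ and $a$ be as in the statement. Then $\mu(y-a)\ge d(y)\ge\delta$. The vector $u=x-a$ satisfies $\mu(u)\le L\delta+d(y)+\delta\le r$ and $\mu(u+b)\ge d(x+b)$. Since $n(u+b)=(u+nb)+(n-1)u$, we obtain

$$\mu(u+nb)\ge n\,d(x+b)-(n-1)r>2r.$$

So $u/r$ lies in $M\setminus(2M-nb/r)$, a bounded set independent of $y$ and $a$. Hence $\|y-a\|\le\delta+\|u\|\le C$ for a constant $C$, and we take $R=\max\{1,C/\delta\}$. Decreasing $\delta$ with $R$ fixed only weakens the assertion. $\square$

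**Remark 3.3.** In the setting of Lemma 3.2, let $\{a_k\}$ be a minimizing sequence at $x$. After dropping finitely many terms we can write

$$x=a_k+r_kz_k,\qquad z_k\in\partial M\cap\mathfrak B_R,\qquad d(x)\le r_k\to d(x).\tag{4}$$

If $\{z_k\}$ is a Cauchy sequence, then $\{a_k\}$ converges. This is how we shall verify well posedness.

## 4. From weak convexity to well posedness

**Lemma 4.1.** *If $M$ is parabolic, then the points $x'\in S$ with $P(x')\ne\emptyset$ are dense in $S$.*

**Proof.** Fix $x\in S$ and take $\delta,R$ from Lemma 3.2. As $S$ is open and $\delta$ may be arbitrarily small, it is enough to find $x'\in\mathfrak B_\delta(x)$ with $P(x')\neq\emptyset$. Put $t_k=2^{-k}\delta/R$, and choose a decreasing sequence of numbers $\varepsilon_k\in(0,t_k]$ with $\omega_R(2\varepsilon_k/t_k)\le2^{-k}$.

Start from $x_1=x$. Given $x_k$, choose $a_k\in A$ with $r_k:=\mu(x_k-a_k)\le d(x_k)+\varepsilon_k$, and set

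$$z_k=\frac{x_k-a_k}{r_k},\qquad x_{k+1}=x_k-t_kz_k.$$

By induction and Lemma 3.2, for all $k$ we have

$$x_k\in\mathfrak B_\delta(x),\qquad r_k\ge\delta,\qquad\|z_k\|\le R,\qquad\|x_{k+1}-x_k\|\le2^{-k}\delta.$$

Since $x_{k+1}-a_k=(r_k-t_k)z_k$ and $t_k\le\delta$,

$$r_{k+1}\le d(x_{k+1})+\varepsilon_k\le r_k-t_k+\varepsilon_k\le d(x_k)-t_k+2\varepsilon_k.$$

Therefore

$$\mu(t_kz_k+r_{k+1}z_{k+1})=\mu(x_k-a_{k+1})\ge d(x_k)\ge t_k+r_{k+1}-2\varepsilon_k.$$

Lemma 3.1 with $c=t_k$ gives $\|z_{k+1}-z_k\|\le2^{-k}$. Thus $\{z_k\}$ converges. Also $x_k\to x'$ for some $x'\in\mathfrak B_\delta(x)$, and $r_k\to d(x')$. Hence $a_k=x_k-r_kz_k$ converges to some $a'\in A$, and $\mu(x'-a')=d(x')$. $\square$

**Lemma 4.2.** *Let $M$ be parabolic, $A$ weakly convex w.r.t. $M$, and $U\ne\emptyset$. Then $A+\operatorname{int}M\ne E$, and problem (1) is well posed at every $x\in U$.*

**Proof.** Fix $x\in U$ and put $\varrho=d(x)$. On a segment joining $x$ to a point of $A$, the function $d$ takes the value $\varrho/2$, so $S\ne\emptyset$. By Lemma 4.1 and (3), $d$ takes the value $1$. Hence $A+\operatorname{int}M\ne E$ and $x\in S$.

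Write an arbitrary minimizing sequence at $x$ in the form (4). Lemmas 4.1 and 3.2 provide points $x_n\to x$ and $b_n\in P(x_n)$ such that

$$x_n=b_n+\varrho_nw_n,\qquad w_n\in\partial M\cap\mathfrak B_R,\qquad 0<\varrho_n=d(x_n)\to\varrho.$$

By (3),

$$1=d(b_n+w_n)\le\mu(b_n+w_n-a_k)\le\mu(x_n-x)+\mu\big(r_kz_k+(1-\varrho_n)w_n\big).$$

For large $n$, both $r_k$ and $1-\varrho_n$ are at least $c=\frac12\min\{\varrho,1-\varrho\}$. Lemma 3.1 now gives

$$\|z_k-w_n\|\le\omega_R\left(\frac{|r_k-\varrho_n|+\mu(x_n-x)}{c}\right)\to0\qquad(k,n\to\infty).$$

So $\{z_k\}$ is a Cauchy sequence, and Remark 3.3 applies. $\square$

## 5. From continuity of the M-projection to weak convexity

When $P$ is single-valued on $U$, we write

$$P(y)=\{\pi(y)\},\qquad v(y)=\frac{y-\pi(y)}{d(y)}\in\partial M,\qquad y\in U.$$

**Lemma 5.1.** *Let $P$ be single-valued and continuous on $U$, and let $y\in U$. Then*

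$$d(y+tv(y))=d(y)+t+o(t)\qquad(t\to+0).$$

**Proof.** Put $\varrho=d(y)$ and $y_t=y+tv(y)$. For small $t>0$ we have $y_t\in U$ and

$$(\varrho+t)\big(y-\pi(y_t)\big)=\varrho\big(y_t-\pi(y_t)\big)+t\big(\pi(y)-\pi(y_t)\big).$$

Applying $\mu$ gives $(\varrho+t)\varrho\le\varrho\,d(y_t)+t\,\mu(\pi(y)-\pi(y_t))$. The last term is $o(t)$ because $\pi$ is continuous. Thus $d(y_t)\ge\varrho+t-o(t)$, while $d(y_t)\le\varrho+t$ by (2). $\square$

**Lemma 5.2.** *If $P$ is single-valued and continuous on $U$, then $A$ is weakly convex w.r.t. $M$.*

**Proof.** Let $z$ be a unit $M$-normal at $a\in A$. By Remark 2.2 and continuity of $d$, there is a largest $r\in(0,1]$ with $d(a+rz)=r$. We must show that $r=1$.

Suppose that $r<1$. Then $x=a+rz\in U$. Since $v$ is continuous, there are $\delta,K>0$ such that $B=\mathfrak B_\delta(x)\subset U$ and $\|v(y)\|\le K$ on $B$. Put

$$m=a+\frac r2z,\qquad g(y)=\frac r2+\mu(y-m)-d(y).$$

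Then $g(x)=0$, and $g\ge0$ by (2), since $d(m)=r/2$.

For $k\in\mathbb N$, apply Proposition 1.1 to $f_k=g-d/k$ on $B$, with the initial point $x$ and $\sigma=1/(2Kk)$. Let $y_k\in B$ be the resulting point. The inequality $f_k(y_k)\le f_k(x)$ yields

$$0\le g(y_k)\le\frac{d(y_k)-r}{k}\le\frac1k.\tag{5}$$

We claim that $\|y_k-x\|=\delta$. Otherwise $y_k+tv(y_k)\in B$ for small $t>0$. Passing from $y_k$ to this point increases $\mu(\cdot-m)$ by at most $t$. By Lemma 5.1 it increases $d$ by $t+o(t)$. Together with the choice of $y_k$, this gives

$$-\frac t{2k}\le f_k(y_k+tv(y_k))-f_k(y_k)\le-\frac tk+o(t),$$

which is impossible for small $t$. The claim follows.

By (5) we have $d(y_k)\ge r$, so $s_k:=\mu(y_k-m)\ge d(y_k)-r/2\ge r/2$. The numbers $s_k$ and the vectors $w_k=(y_k-m)/s_k\in\partial M$ thus form bounded sequences. Using (5) again,

$$\mu\Big(\frac r2z+s_kw_k\Big)=\mu(y_k-a)\ge d(y_k)\ge\frac r2+s_k-\frac1k.$$

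Lemma 3.1 with $c=r/2$ shows that $w_k\to z$. Along a subsequence, $s_k\to s\ge r/2$, and hence

$$y_k\to y:=a+r'z,\qquad r'=\frac r2+s\ge r.$$

From $\|y-x\|=\delta$ we get $r'>r$. From (5) we get $g(y)=0$, that is, $d(a+r'z)=r'$. Finally, $r'<1$ because $y\in B\subset U$. This contradicts the maximality of $r$. $\square$

## 6. Derivatives of the M-distance function

**Lemma 6.1.** *Let $A$ be weakly convex w.r.t. $M$, and let $x\in U$, $a\in P(x)$. If $\mu$ has the Fréchet derivative $p$ at $z=(x-a)/d(x)$, then $d$ has the Fréchet derivative $p$ at $x$.*

**Proof.** Put $\varrho=d(x)$. By (3) and (2), $1=d(a+z)\le d(x+h)+\mu(a+z-x-h)$. Hence

$$1-\mu\big((1-\varrho)z-h\big)\le d(x+h)\le\mu(\varrho z+h),\quad\forall h\in E.$$

By homogeneity, $\mu$ has the derivative $p$ at each positive multiple of $z$. So both bounds equal $\varrho+\langle p,h\rangle+o(\|h\|)$. $\square$

**Lemma 6.2.** *Let $M$ be parabolic, $x\in S$ and $\partial_Fd(x)\neq\emptyset$. Then problem (1) is well posed at $x$.*

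**Proof.** Take $p\in\partial_Fd(x)$. For $h\in E$ and $t\to+0$, inequality (2) gives

$$t\langle p,h\rangle-o(t)\le d(x+th)-d(x)\le t\mu(h).$$

Thus $\langle p,h\rangle\le\mu(h)$ for all $h\in E$.

Write an arbitrary minimizing sequence in the form (4). Given $\varepsilon>0$, fix $t\in(0,d(x))$ so small that $d(x+h)\ge d(x)+\langle p,h\rangle-\varepsilon t$ whenever $\|h\|\le Rt$. Taking $h=-tz_k$, we find

$$r_k-t=\mu(x-tz_k-a_k)\ge d(x-tz_k)\ge d(x)-t\langle p,z_k\rangle-\varepsilon t.$$

Since $r_k\to d(x)$, it follows that $\liminf_k\langle p,z_k\rangle\ge1-\varepsilon$. As $\varepsilon$ is arbitrary and $\langle p,z_k\rangle\le\mu(z_k)=1$, we get $\langle p,z_k\rangle\to1$. Hence

$$\mu(z_k+z_n)\ge\langle p,z_k+z_n\rangle\to2\qquad(k,n\to\infty).$$

By Lemma 3.1, $\{z_k\}$ is a Cauchy sequence, and Remark 3.3 applies. $\square$

## 7. Proof of Theorem 2.3

(*i*) $\Rightarrow$ (*ii*) is contained in Lemma 4.2.

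(*ii*) $\Rightarrow$ (*iii*). Well posedness gives $P(x)=\{\pi(x)\}$ on $U$. If $x_k\to x$ in $U$, then

$$d(x)\le\mu(x-\pi(x_k))\le\mu(x-x_k)+d(x_k)\to d(x).$$

So $\{\pi(x_k)\}$ is a minimizing sequence at $x$, and $\pi(x_k)\to\pi(x)$.

(*iii*) $\Rightarrow$ (*i*) is Lemma 5.2.

Next, let $\mu$ be Fréchet differentiable on $E\setminus\{0\}$.

(*i*) $\Rightarrow$ (*iv*). Lemma 4.2 gives $A+\operatorname{int}M\neq E$. Since (*i*) implies (*iii*), the mapping $v$ of Section 5 is defined and continuous on $U$. By Lemma 6.1, $d$ is Fréchet differentiable on $U$, with

$$d'(x)=\mu'(v(x)),\quad\forall x\in U.\tag{6}$$

(*iv*) $\Rightarrow$ (*v*). The derivative $d'(x)$ belongs to $\partial_Fd(x)$.

(*v*) $\Rightarrow$ (*ii*). Remark 2.1 gives $U\subset S$, so Lemma 6.2 applies at every point of $U$.

Finally, let $\mu$ be continuously differentiable on $E\setminus\{0\}$. Under (*i*), condition (*iv*) holds and the derivative (6) is continuous, which is (*vi*). Conversely, (*vi*) implies (*iv*). $\square$
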